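# A Single-Chromatogram Approach to Identifying Adsorption-Isotherm Parameters at Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adsorption isotherms are often estimated by fitting a convection–diffusion system to the total concentration leaving a chromatographic column. Su, Yao, Li and Zhang proved that a Bayesian version of this procedure is consistent, provided that the parameters are identified. We prove the identification and replace consistency by optimal rates. For the competitive Langmuir model with any numbers of components and sites, one rectangular injection, observed on an arbitrarily short window, determines almost every parameter up to relabeling. With several components this requires a parabolicity condition and a Péclet number outside an explicit discrete set. With one component it requires neither. The posterior then contracts at rate $n^{-1/2}$ and is asymptotically an explicit mixture of normal distributions. For one component and $k$ sites we also obtain minimax rates that allow the sites to merge: $n^{-1/2}$ for the isotherm and $n^{-1/(4k-2)}$ for the distribution of sites.

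## 1. Introduction

In preparative liquid chromatography, the adsorption isotherm governs how fast each solute crosses the column and how the solutes compete. The inverse method estimates it by matching a simulated elution profile to a measured one. The detector usually reports only the sum of the concentrations at the outlet (Zhang et al., 2016), so it is not evident that the measurement determines the isotherm.

Su et al. (2022) gave a Bayesian formulation in which the parameter $\xi$ is split into a sampled part $\eta$ and an optimized part $\nu$. Their Theorem 3.1 has three conclusions. The least squares value $\hat\nu(\eta)$ converges to a limit $h(\eta)$, the posterior concentrates near the graph of $h$, and the posterior of $\xi$ is consistent. No rates are given, and the posterior is conditional on the noise variance. The theorem also rests on Assumptions A.2–A.5, which are not verified for the chromatography equations. In particular, A.5 postulates identifiability. The goal of this paper is to prove quantitative forms of the three conclusions from the equations themselves.

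The closest uniqueness results concern one solute. Monotonicity and adjoint identities have been used to recover an isotherm from a breakthrough curve, that is, from the response to a sustained injection (Knabner and Igler, 2000; Knabner et al., 2005; the method is that of DuChateau, 1995). Evseev and Lukshin (2002) treat a kinetic sorption model. To our knowledge, identifiability of a competitive isotherm from the total response to one pulse has not been proved. On the statistical side, contraction and Bernstein–von Mises theorems for PDE models (Nickl, 2023; Magra, van der Meulen and van der Vaart, 2026) need a stability estimate for the equation at hand. Supplying such estimates is our main contribution.

Our main idea is that the tail of the chromatogram contains, at separate decay rates, a formal solution of each pure-component equation. We combine this with several known tools: the large-time expansion of Foias and Saut (1987), the parameter trick of Angenent (1990), and a compactness argument in the spirit of Bourgeois (2013). The exponent $1/(4k-2)$ and the moment comparison behind it come from finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). The passage from quadratic identification to asymptotic normality is classical (Jennrich, 1969; van der Vaart, 1998).

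Section 2 sets up the model, Section 3 states the results, and Section 4 discusses their limitations. All proofs are in the supplementary material that follows.

## 2. Modeling of preparative liquid chromatography

In this section, we fix the physical and statistical models and list the ways in which identification fails.

### 2.1. Mathematical background

Consider $N$ components and $k$ sites. The parameter is $\xi=(a_{si},b_{si})_{s\le k,\,i\le N}\in(0,\infty)^D$, where $D=2kN$. With phase ratio $F>0$, put
$$
q_i(c)=\sum_{s=1}^k\frac{a_{si}c_i}{1+\sum_j b_{sj}c_j},\qquad f(c)=c+Fq(c).
$$
We measure length in column lengths and time in dead times, and write $P>0$ for the Péclet number. A sample of known concentration $\bar c\in(0,\infty)^N$ is injected into a clean column for a time $\tau>0$:
$$
\begin{cases}
\partial_t f(C)+\partial_xC=P^{-1}\partial_x^2C, & 0<x<1,\ t>0,\\
C-P^{-1}\partial_xC=\bar c\,\mathbf 1\{t<\tau\}, & x=0,\\
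\partial_xC=0, & x=1,\\
C=0,& t=0.
\end{cases}\tag{1}
$$
The response is $R(\xi,t)=\sum_iC_i(1,t)$. The model of Su et al. has $N=k=2$, and their data application has $N=1$, $k=2$.

For a symmetric positive definite matrix $W$, let $|z|_W^2=z^TWz$. We call $\xi$ *admissible* if, for some such $W$,
$$
z^TW\,Df(c)\,z>0\quad\text{for all }z\ne0\text{ and all }c\in\mathcal K:=\{c\in[0,\infty)^N:\ |c|_W\le 2e^{P/2}|\bar c|_W\}.\tag{2}
$$
This parabolicity condition makes (1) well posed (Lemma S2). The set $\mathcal A$ of admissible parameters is open. If $N=1$, every parameter is admissible. For general $N$, any given compact set is admissible once $\bar c$ is small, because $Df(0)$ is diagonal and positive.

There is also a criterion valid for every $\bar c$ and $P$. For $c\ge0$ we have $\partial_if_i\ge1$, and
$$|\partial_jf_i|\le M_{ij}:=\frac F4\sum_s \frac{a_{si}b_{sj}}{b_{si}}\qquad(j\ne i).$$
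So for $N=2$, condition (2) holds with $W=\operatorname{diag}(M_{21},M_{12})$ whenever $M_{12}M_{21}<1$. The two-component example in Section 5.2 of Su et al. has $M_{12}M_{21}\approx0.69$.

### 2.2. A statistical model

Let $\mathcal T=[T_1,T_2]$ with $0\le T_1<T_2$ and $T_2>\tau$. The window may be short and may begin long after the injection. We observe
$$
r_l=R(\xi^*,t_l)+\epsilon_l,\qquad t_l=T_1+l|\mathcal T|/n,\qquad l=1,\dots,n,
$$
with independent $N(0,\sigma_*^2)$ errors, $\sigma_*>0$. Let $Q_n(\xi)=\sum_l\{r_l-R(\xi,t_l)\}^2$, and let $\hat\xi$ minimize $Q_n$ over a compact set $\Xi$. For fixed $\alpha,\beta>0$ and $\gamma\ge0$, the posterior of Su et al. is
$$
\pi(\xi,\sigma^2\mid r)\propto(\sigma^2)^{-(n/2+\alpha+1)}\exp\Big\{-\frac{Q_n(\xi)/2+\beta}{\sigma^2}-\gamma Q_n(\xi)\Big\},\qquad \xi\in\Xi.
$$
We write $\Pi(\cdot\mid r)$ for its $\xi$-marginal, and define
$$
L(\xi)=\frac1{|\mathcal T|}\int_{\mathcal T}\{R(\xi,t)-R(\xi^*,t)\}^2dt,\qquad
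J(\xi)=\frac1{|\mathcal T|}\int_{\mathcal T}\nabla_\xi R\,\nabla_\xi R^T\,dt .
$$
Given coordinates $\xi=g(\eta,\nu)$, let $\hat\nu(\eta)$ and $h(\eta)$ denote minimizers of $Q_n\circ g$ and $L\circ g$, respectively, over $\{\nu:g(\eta,\nu)\in\Xi\}$.

### 2.3. Difficulties in identification

Let $\mathcal G$ be the group of coordinate permutations generated by relabeling the sites and by exchanging components with equal $\bar c_i$. Both $\mathcal A$ and $R$ are invariant under $\mathcal G$. The most one can identify is therefore the orbit $O(\xi^*)=\mathcal G\xi^*\cap\Xi$.

Even this fails at some parameters. If $N=2$ and $a_{s1}=a_{s2}$ for all $s$, then $C_1/\bar c_1=C_2/\bar c_2$, and $R$ depends on $b$ only through the sums $\sum_ib_{si}\bar c_i$. If $N=1$ and two sites have the same $b_s$, only the sum of their $a_s$ matters. An exceptional set is thus unavoidable in a theorem about $\xi$.

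## 3. Main results

In this section, we first state the identification theorem, then its consequences for the posterior, and finally the uniform rates for one component.

### 3.1. Identification from one chromatogram

Let $\omega\in(0,\pi)$ solve $\omega\tan(\omega/2)=P/2$, and put $\lambda_1=P/4+\omega^2/P$. Let $\psi_\lambda$ solve $\psi'-P^{-1}\psi''=\lambda\psi$ with $\psi(0)=1$ and $\psi'(0)=P$. Define
$$
I_m(P)=\int_0^1e^{-Px}\,\psi_{m\lambda_1}(x)\,\psi_{\lambda_1}(x)^m\,dx,\qquad
\mathcal E=\{P:\ I_m(P)=0\text{ for some }m=2,\dots,2k\}.
$$
Each $I_m$ is analytic on $(0,\infty)$. As $P\downarrow0$ we have $\lambda_1\to1$ and $\psi_{m\lambda_1}\to1$ uniformly for each $m\ge1$, so $I_m\to1$. Hence $\mathcal E$ has finitely many points in each bounded interval.

We use the following assumptions.

- **(B.1)** $\Xi\subset\mathcal A$ is compact, with nonempty interior and a boundary of Lebesgue measure zero.
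- **(B.2)** Either $N=1$, or $P\notin\mathcal E$.
- **(B.3)** $g$ is a smooth diffeomorphism onto a neighborhood of $\Xi$, and distinct points of $O(\xi^*)$ have distinct $\eta$-coordinates.

None of these involves the solution of (1). Assumption B.3 is needed only for statements about $\nu$, and its second half is implied by A.3 of Su et al. It holds for the coordinates in their data application whenever $b^*_1\ne b^*_2$, since relabeling sends $\eta_2=b_1/(b_1+b_2)$ to $1-\eta_2$.

Let $\Xi_0$ be the set of $\xi^*\in\Xi$ such that $O(\xi^*)\subset\operatorname{int}\Xi$ and, for some $c_0>0$,
$$
L(\xi)\ge c_0\operatorname{dist}(\xi,O(\xi^*))^2\qquad\text{for all }\xi\in\Xi.\tag{3}
$$

**Theorem 3.1.** *Under B.1 and B.2, the set $\Xi_0$ is open and has full Lebesgue measure in $\Xi$. If $N=1$, it contains every $\xi^*\in\Xi$ with $O(\xi^*)\subset\operatorname{int}\Xi$ and distinct $b^*_1,\dots,b^*_k$.*

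Inequality (3) is Assumption A.5 of Su et al. modulo relabeling, with the best possible exponent. It is A.5 itself when $\Xi$ contains only one labeling of $\xi^*$. In particular, all eight parameters of the competitive bi-Langmuir model are generically determined by one total response.

### 3.2. Rates and limiting shape of the posterior

Write $Y_n=O_*(\rho_n)$ if $Y_n/\rho_n$ is bounded in probability and is almost surely $o(n^\delta)$ for every $\delta>0$. In the next theorem, $\hat\xi$ is labeled so as to be nearest to $\xi^*$, and $J=J(\xi^*)$.

**Theorem 3.2.** *Assume B.1 and B.2, and let $\xi^*\in\Xi_0$.*

*(i) Under B.3, the $\eta$-coordinates of $O(\xi^*)$ have a neighborhood $U$ on which $h$ is unique and smooth, and*
$$\sup_{\eta\in U}|\hat\nu(\eta)-h(\eta)|=O_*(n^{-1/2}).$$
*If, in addition, $L(g(\eta,\nu))-L(g(\eta,h(\eta)))\ge\min(a_{1R}|\nu-h(\eta)|^{\kappa_{1R}},c_{1R})$ everywhere for some positive constants, which is A.3 of Su et al., then the supremum over all $\eta$ is $O_*(n^{-1/(2\kappa_{1R}-2)})$.*

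*(ii) Under B.3,*
$$\Pi\big(\eta\in U,\ |\nu-h(\eta)|\le\varepsilon_n\mid r\big)\to1 .$$
*The convergence holds in probability if $\sqrt n\,\varepsilon_n\to\infty$, and almost surely if $\varepsilon_n\ge n^{-a}$ for some $a<1/2$.*

*(iii) In the same two senses, $\Pi(\operatorname{dist}(\xi,O(\xi^*))\le\varepsilon_n\mid r)\to1$. More precisely, $\sqrt n(\hat\xi-\xi^*)\Rightarrow N(0,\sigma_*^2J^{-1})$, and almost surely*
$$
\Big\|\Pi(\cdot\mid r)-\frac1{|O(\xi^*)|}\sum_{G\in\mathcal G:\,G\xi^*\in\Xi}N\Big(G\hat\xi,\ \frac{\sigma_*^2}{n(1+2\gamma\sigma_*^2)}\,GJ^{-1}G^T\Big)\Big\|_{TV}\to0.\tag{4}
$$

*Parts (ii) and (iii) also hold for the posterior conditional on any fixed $\sigma^2>0$, with $\sigma^2$ in place of $\sigma_*^2$ in (4).*

The three parts correspond to those of Theorem 3.1 in Su et al. Formula (4) also quantifies the effect of their data-dependent prior. Within one labeling, a credible ellipsoid built from the $\chi^2_D$ quantile $u$ has limiting coverage $\Pr\{(1+2\gamma\sigma_*^2)\chi_D^2\le u\}$. This equals the nominal level only when $\gamma=0$.

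### 3.3. Uniform rates for one component

For $N=1$ we can remove the exceptional set. Let $\Xi=([a_-,a_+]\times[b_-,b_+])^k$, where $0<a_-<a_+$ and $0<b_-<b_+$. The *distribution of sites* is the measure $\mu_\xi=\sum_sa_s\delta_{b_s}$. Consider the losses
$$
d_q(\xi,\tilde\xi)=\sup_{0\le c\le\bar c}|q_\xi(c)-q_{\tilde\xi}(c)|,\qquad
d_\mu(\xi,\tilde\xi)=\sup_{|\phi|\le1,\ \operatorname{Lip}\phi\le1}\int\phi\,d(\mu_\xi-\mu_{\tilde\xi}).
$$

**Theorem 3.3.** *Let $N=1$, with any $P$, $\bar c$ and $\tau$. Let $(d,\varrho)$ be either $(d_q,1/2)$ or $(d_\mu,1/(4k-2))$. The following hold for large $n$, with constants $K$ independent of $n$.*

*(i) $\sup_{\xi^*\in\Xi}\mathbb E\,d(\hat\xi,\xi^*)\le Kn^{-\varrho}$.*

*(ii) For any neighborhood $\Xi'\subset\Xi$ of the center of $\Xi$, every estimator $\check\xi$ satisfies $\sup_{\xi^*\in\Xi'}\mathbb E\,d(\check\xi,\xi^*)\ge K^{-1}n^{-\varrho}$.*

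*(iii) $\sup_{\xi^*\in\Xi}\mathbb E\,\Pi\{d(\xi,\xi^*)>K(\log n/n)^{\varrho}\mid r\}\to0$. If $k=2$, then for every compact $\Xi'\subset\operatorname{int}\Xi$ and every $M_n\to\infty$,*
$$\sup_{\xi^*\in\Xi'}\mathbb E\,\Pi\{d(\xi,\xi^*)>M_nn^{-\varrho}\mid r\}\to0 .$$

For the bi-Langmuir model, the isotherm is always recovered at rate $n^{-1/2}$, whereas the sites can be recovered uniformly only at rate $n^{-1/6}$. The posterior attains both rates.

## 4. Conclusion

We have shown that the identifiability assumed by Su et al. is a generic property of the chromatography equations, and that their posterior converges at optimal rates.

The results have three limitations. First, they concern model (1), not arbitrary forward maps satisfying A.1–A.5, and not a solvent gradient that varies in time. Second, for $N\ge2$ we do not know whether (2) and the condition $P\notin\mathcal E$ can be dropped, and we give no rates outside $\Xi_0$. Third, the stability constants are not explicit and may be very poor on a short window, so the posterior can still be wide at practical sample sizes.

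## Supplementary material

Throughout, $\lesssim$ and $\asymp$ hide positive constants, and $c_0,K$ are positive constants that may change from line to line.

### S1. The forward problem

Let $H=L^2((0,1),e^{-Px}dx)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $V=H^1(0,1)$. We use the same symbols for vector-valued functions. Put
$$Av=v'-P^{-1}v'',\qquad D(A)=\{v\in H^2:\ v'(0)=Pv(0),\ v'(1)=0\}.$$
This is a positive self-adjoint Sturm–Liouville operator with form domain $V$. Its eigenvalues $\lambda_1<\lambda_2<\cdots$ tend to infinity. The first eigenfunction is
$$\varphi=\psi_{\lambda_1}=e^{Px/2}\frac{\cos\{\omega(x-1/2)\}}{\cos(\omega/2)},$$
which is positive on $[0,1]$. The quadratic form of $WA$ is
$$\mathfrak a(v)=|v(0)|_W^2+P^{-1}\int_0^1e^{-Px}|v'|_W^2\,dx,$$
and the Cauchy–Schwarz inequality gives
$$\sup_x|v(x)|_W\le e^{P/2}\mathfrak a(v)^{1/2}.\tag{S1}$$

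For an interval $I$, let $E(I)=H^1(I;H)\cap L^2(I;D(A))$. Its elements are continuous in $V$ and satisfy $\frac d{dt}\mathfrak a(v)=2\langle Av,Wv_t\rangle$ (Lions and Magenes, 1972). We use the norm $\|v_t\|_{L^2H}+\|Av\|_{L^2H}+\sup_I\|v\|_V$. For $\zeta\ge0$, let $E_\zeta$ and $X_\zeta$ consist of the functions $v$ for which $e^{\zeta t}v$ lies in $E(0,\infty)$ and in $L^2(0,\infty;H)$, respectively.

**Lemma S1.** *Let $B(x,t)$ be a bounded measurable matrix with $z^TWBz\ge c_0|z|^2$, and let the matrix $B_0$ lie in $L^2(0,T;H)$. Then $v\mapsto(Bv_t+Av+B_0v,\ v(0))$ is an isomorphism from $E(0,T)$ onto $L^2(0,T;H)\times V$. The norm of its inverse is bounded in terms of $P$, $W$, $c_0$, $\|B\|_\infty$ and $\|B_0\|_{L^2H}$.*

*Proof.* Pair the equation $Bv_t+Av+B_0v=w$ with $Wv_t$ and use (S1). This gives
$$\|v_t\|^2+c_0^{-1}\tfrac d{dt}\mathfrak a(v)\lesssim\|w\|^2+\|B_0\|^2\,\mathfrak a(v).$$
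Gronwall's inequality and the equation then bound $\|v\|_E$. The bound is uniform along the segment from $(\mathrm{Id},0)$ to $(B,B_0)$. At $(\mathrm{Id},0)$ the problem is solved by eigenfunction expansion, so the method of continuity applies. ∎

We need slightly more general nonlinearities than those of Section 2. An *admissible family* is a family $f_\theta$, with $\theta$ in an open subset of a Euclidean space, with the following properties. Each $f_{\theta,i}(c)/c_i$ is analytic in $(\theta,c)$ on a neighborhood of $\{c\ge0\}$. For each $\theta$ there is a $W$ such that (2) holds and these ratios are positive on $\mathcal K$.

Let $S$ denote the solution for the sustained injection, $\tau=\infty$, and let $R^S$ be its response. Then $C=S$ up to time $\tau$. The functions $v=S-\bar c$ and $v=C(\tau+\cdot)$ should both solve
$$Df(e+v)v_t+Av=0,\qquad v(0)=v_0,\tag{S2}$$
with $(e,v_0)=(\bar c,-\bar c)$ and $(e,v_0)=(0,S(\tau))$, respectively. This is the sense in which we solve (1).

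**Lemma S2.** *For an admissible family, each of these two problems has a unique global solution with $v\in E(0,T)$ for all $T$ and $e+v\ge0$. It satisfies $e+v\in\mathcal K$, and $v\in E_\delta$ for some $\delta>0$. The map $\theta\mapsto v\in E(0,T)$ is analytic, and $(\theta,t)\mapsto v(t)\in V$ is analytic for $t>0$.*

*Proof.* Fix a neighborhood of $\mathcal K$ on which (2) and the positivity of $f_i/c_i$ hold uniformly.

*Local existence.* Put $B=Df(e+v_0)$, and let $v^0$ solve $Bv^0_t+Av^0=0$ with $v^0(0)=v_0$. Map $v$ to the solution $w$ of
$$Bw_t+Aw=\{B-Df(e+v)\}v_t,\qquad w(0)=v_0.$$
Given a small $\rho$, choose $T$ so that $\|v^0_t\|_{L^2H}+\sup\|v^0-v_0\|_V\le\rho$. On the ball $\|v-v^0\|_E\le\rho$, the right side has norm $O(\rho^2)$ and Lipschitz constant $O(\rho)$. By Lemma S1, the map is a contraction of this ball.

*Positivity.* Let $u=e+v$ and $j=u_i-P^{-1}\partial_xu_i$, so that $\partial_tf_i(u)=-\partial_xj$. While $u$ stays in the chosen neighborhood, $f_i(u)$ has the sign of $u_i$. Hence
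$$\frac d{dt}\int_0^1f_i(u)^-dx=\int_{\{u_i<0\}}\partial_xj\,dx .$$
On each component $(x_0,x_1)$ of $\{u_i<0\}$ we have $j(x_0)\ge0\ge j(x_1)$. At interior endpoints this follows from the sign of $\partial_xu_i$. At the boundary it follows from $j(0)=e_i$ and $j(1)=u_i(1)$. The derivative above is therefore nonpositive, and $u_i\ge0$.

*Global existence and decay.* Pair (S2) with $Wv_t$ and use $\|v_t\|\asymp\|Av\|\gtrsim\mathfrak a(v)^{1/2}$. This gives
$$\tfrac d{dt}\mathfrak a(v)+c_0\{\mathfrak a(v)+\|v_t\|^2+\|Av\|^2\}\le0.\tag{S3}$$
In the first problem, $\mathfrak a(v)^{1/2}\le|\bar c|_W$. In the second, $\mathfrak a(v)^{1/2}\le\mathfrak a(S(\tau))^{1/2}\le2|\bar c|_W$. By (S1), $u$ never leaves $\mathcal K$. By (S3), $v$ lies in $E$ up to any finite terminal time, so it has a limit in $V$ and can be continued. Multiplying (S3) by $e^{2\delta t}$ with $2\delta\le c_0$ gives $v\in E_\delta$.

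*Uniqueness.* The difference of two solutions $v,\tilde v$ solves a homogeneous problem as in Lemma S1, with $|B_0|\lesssim|\tilde v_t|$.

*Analyticity.* The space $E(0,T)$ embeds in $C([0,1]\times[0,T])$. Hence the map
$$(v,\rho,\theta,v_0)\mapsto\big(Df_\theta(e+v)v_t+\rho Av,\ v(0)-v_0\big)$$
is analytic near a solution with $\rho=1$. Its derivative in $v$ is invertible by Lemma S1. The implicit function theorem gives a solution that is analytic in $(\rho,\theta,v_0)$. Apply this to the first problem and then to the second. By positivity and uniqueness, the solution obtained is $t\mapsto v_\theta(\rho t)$, which proves both claims. ∎

The next lemma shows that a late window determines the response to a sustained injection.

**Lemma S3.** *If $R(\theta,\cdot)=R(\tilde\theta,\cdot)$ on $\mathcal T$, then $R(\theta,\cdot)=R(\tilde\theta,\cdot)$ and $R^S(\theta,\cdot)=R^S(\tilde\theta,\cdot)$ on $(0,\infty)$. If a directional derivative of $R$ in $\theta$ vanishes on $\mathcal T$, then the same derivative of $R^S$ vanishes on $(0,\infty)$.*

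*Proof.* On $[\tau,\tau+1]$, the difference $Z=S-C$ starts from zero and satisfies
$$Df(C)Z_t+Z_x-P^{-1}Z_{xx}=-\{Df(S)-Df(C)\}S_t .$$
The right side is $O(|Z|)$, because $S_t$ is bounded there by Lemma S2.

Let $0<x_0<x_1<1$, and let $\chi$ be a smooth cutoff equal to $0$ on $[0,x_0]$ and to $1$ on $[x_1,1]$. Then $\chi Z\in E$, and Lemma S1 gives
$$\|Z(t)\|^2_{H^1(x_1,1)}\lesssim\int_\tau^t\|Z(s)\|^2_{H^1(x_0,1)}\,ds.$$
Iterating over nested intervals yields, for every $m$,
$$|R^S(\theta,t)-R(\theta,t)|\le K_m(t-\tau)^m,\qquad\tau\le t\le\tau+1,\tag{S4}$$
locally uniformly in $\theta$.

Suppose that two responses agree on $\mathcal T$. By analyticity they agree on $(\tau,\infty)$. By (S4), the difference of the two functions $R^S$ then vanishes to infinite order at $\tau$. This difference is analytic on $(0,\infty)$, so it is zero.

For the derivative, put $\Phi(\varepsilon,t)=(R^S-R)(\theta+\varepsilon\dot\theta,t)$. Since $\partial_\varepsilon^2\Phi$ is bounded, (S4) gives
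$$|\partial_\varepsilon\Phi(0,t)|\lesssim(t-\tau)^{2m}/\varepsilon+\varepsilon$$
for small $\varepsilon>0$. Taking $\varepsilon=(t-\tau)^m$ proves (S4) for the derivative near $\tau$. The same argument now applies. ∎

### S2. Stability for one component

In this section $N=1$. The first lemma is a form of the monotonicity argument for breakthrough curves cited in the Introduction.

**Lemma S4.** *For an admissible family, $R(\theta,\cdot)|_{\mathcal T}$ determines $f_\theta$. If a directional derivative of $R$ in $\theta$ vanishes on $\mathcal T$, then the corresponding derivative $\dot f$ of $f_\theta$ is zero.*

*Proof.* By Lemma S3, we may work with $S$. Integrating (S2) in time gives $f(S)+A\int_0^t(S-\bar c)=0$.

For two parameters, put $Y=\int_0^t(S-\tilde S)$ and $\phi=\tilde f-f$. For a derivative, put $Y=\int_0^t\dot S$, $\phi=-\dot f$ and $\tilde S=S$. In both cases
$$BY_t+AY=\phi(\tilde S),\qquad Y(\cdot,0)=0,\qquad Y(1,\cdot)=0,$$
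where $B$ is continuous and positive, being an average of $f'$. The functions $Y_t$, $Y_x$ and $AY$ are continuous, so $Y$ is a classical solution.

Suppose that $\phi\not\equiv0$. Since $\phi$ is analytic and $\phi(0)=0$, we may assume after a change of sign that $\phi>0$ on some interval $(0,c_0]$. Choose $t_0>0$ so that $0\le\tilde S\le c_0$ for $t\le t_0$. Then $\phi(\tilde S)\ge0$ up to time $t_0$. By the inlet condition, $\phi(\tilde S)$ does not vanish identically on any initial time interval.

Let $y_0\le0$ be the minimum of $Y$ on $[0,1]\times[0,t_0]$. It is attained at a positive time, because $Y(\cdot,0)=0$ and $Y(1,\cdot)=0$. We use the strong maximum principle and the boundary point lemma (Protter and Weinberger, 1967, Chapter 3). If $y_0$ were attained at a point with $0<x<1$ and $t>0$, then $Y$ would be constant up to that time, and $\phi(\tilde S)$ would vanish there. So it is attained at $x=0$ or $x=1$, with a strictly negative outward derivative. But $Y_x=0$ at $x=1$, and $-Y_x=-Py_0\ge0$ at a minimum on $x=0$. This is a contradiction. ∎

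Let $m(\xi)=(\sum_sa_sb_s^j)_{j=0}^{2k-1}$ be the moment vector, and let $\|\phi\|_n^2=n^{-1}\sum_l\phi(t_l)^2$.

**Proposition S5.** *On a box $\Xi$ as in Section 3.3, uniformly in $\xi$, $\tilde\xi$ and large $n$,*
$$\|R(\xi)-R(\tilde\xi)\|_n\asymp\|R(\xi)-R(\tilde\xi)\|_{L^2(\mathcal T)}\asymp|m(\xi)-m(\tilde\xi)|\asymp d_q(\xi,\tilde\xi).$$

*Proof.* Write
$$q_{\tilde\xi}(c)-q_\xi(c)=\frac{c\,p(c)}{\prod_s(1+b_sc)(1+\tilde b_sc)},\qquad\deg p\le2k-1,\tag{S5}$$
and identify $p=p_{\xi,\tilde\xi}$ with its coefficient vector. Equivalence of norms on polynomials gives $d_q\asymp|p|$. Near $c=0$ we have $q_\xi(c)=c\sum_{j\ge0}(-c)^j\sum_sa_sb_s^j$. So $p$ is the image of $m(\tilde\xi)-m(\xi)$ under a bounded triangular matrix with diagonal entries $\pm1$. Hence $|p|\asymp|m(\xi)-m(\tilde\xi)|$.

Now treat $\theta=(\xi,\tilde b,p)$ as a free parameter, and let $f_\theta$ be $f_\xi$ plus $F$ times the right side of (S5). This is an admissible family on the open set where $f_\theta'>0$ on $\mathcal K$. That set contains the compact set
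$$\Theta_1=\{(\xi,\tilde b,u\,p_{\xi,\tilde\xi}):\ \xi,\tilde\xi\in\Xi,\ 0\le u\le1\},$$
whose points give the functions $(1-u)f_\xi+uf_{\tilde\xi}$. Therefore
$$R(\tilde\xi)-R(\xi)=\int_0^1\partial_pR(\xi,\tilde b,up)[p]\,du.\tag{S6}$$

Consider the functions $\{R(\tilde\xi)-R(\xi)\}/|p|$ with $p\ne0$. From any sequence of them, extract a subsequence along which $\xi$, $\tilde\xi$ and $p/|p|$ converge. By (S6), the functions converge in $C(\mathcal T)$. If $p$ has a nonzero limit, the limit function is nonzero by the first part of Lemma S4. If $p\to0$, it is a derivative in a nonzero $p$-direction, and is nonzero by the second part.

These functions therefore have a compact closure in $C(\mathcal T)$ that omits $0$. On this closure the $L^2$ norm is bounded above and below, and Riemann sums converge uniformly. ∎

### S3. Several components and proof of Theorem 3.1

Put $\kappa_i=1+F\sum_sa_{si}$, $\Lambda=\operatorname{diag}(\kappa_i)$ and $\mathcal N(c)=f(c)-\Lambda c=O(|c|^2)$. The tail $v=C(\tau+\cdot)$ solves
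$$\Lambda v_t+Av=-\partial_t\mathcal N(v).\tag{S7}$$
Let $\mathcal S$ be the set of nonempty finite sums of the numbers $\lambda_j/\kappa_i$, with repetitions allowed. It is locally finite. An *exponential polynomial* is a finite sum $\sum_{\mu\in\mathcal S}e^{-\mu t}p_\mu(t)$, where each $p_\mu$ is a polynomial in $t$ whose coefficients are functions of $x$.

**Lemma S6.** *There is a unique formal series $\sum_{\mu\in\mathcal S}e^{-\mu t}p_\mu(t)$, with polynomial $p_\mu$ having coefficients in $D(A)$, such that*
$$v-\sum_{\mu\le\zeta}e^{-\mu t}p_\mu\in E_\zeta\qquad\text{for every }\zeta>0 .$$
*This series solves (S7) formally.*

*Proof.* We begin with a linear statement. Suppose that $y\in E_0$ solves $\kappa_iy_t+Ay=w_0+w$, where $w_0$ is an exponential polynomial with coefficients in $H$, $w\in X_\zeta$, and $\zeta\notin\mathcal S$. Then $y$ is an exponential polynomial plus an element of $E_\zeta$.

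To see this, note that $\kappa_i\,d/dt+A-\kappa_i\mu$ maps polynomials with coefficients in $D(A)$ onto polynomials with coefficients in $H$. Indeed, one integrates on the kernel of $A-\kappa_i\mu$ and uses a finite Neumann series on its complement. So we may assume that $w_0=0$. On the modes with $\lambda_j>\kappa_i\zeta$ we have $A-\kappa_i\zeta\ge c_0A$, and the energy estimate for $e^{\zeta t}y$ puts this part of $y$ in $E_\zeta$. Each of the finitely many other modes has the form
$$\text{const}\cdot e^{-\lambda_jt/\kappa_i}-\kappa_i^{-1}\int_t^\infty e^{-\lambda_j(t-s)/\kappa_i}w_j(s)\,ds .$$
The integral contributes an element of $E_\zeta$ by Young's inequality.

Now choose $0<\delta<\min\mathcal S$ such that $v\in E_\delta$ and no multiple of $\delta$ lies in $\mathcal S$. We show by induction on $\ell$ that $v-p\in E_{\ell\delta}$ for some exponential polynomial $p$. For $\ell=1$, take $p=0$. Given $p$ at step $\ell$, let $\mathcal N_\ell$ be the Taylor polynomial of $\mathcal N$ of degree $\ell$. Then
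$$\partial_t\mathcal N(v)-\partial_t\mathcal N_\ell(p)=D(\mathcal N-\mathcal N_\ell)(v)\,v_t+D\mathcal N_\ell(v)\,(v-p)_t+\{D\mathcal N_\ell(v)-D\mathcal N_\ell(p)\}\,p_t .$$
The three matrices on the right are uniformly $O(e^{-\ell\delta t})$, $O(e^{-\delta t})$ and $O(e^{-\ell\delta t})$. The vectors they multiply lie in $X_\delta$, $X_{\ell\delta}$ and $X_\delta$. So the sum lies in $X_{(\ell+1)\delta}$, and the linear statement completes the step.

An exponential polynomial in $X_\zeta$ has no term with $\mu\le\zeta$. Hence the coefficients stabilize and are unique. Finally, $\Lambda p_t+Ap+\partial_t\mathcal N_\ell(p)\in X_{\ell\delta}$. Monomials of degree above $\ell$ produce only rates above $\ell\delta$, so the formal equation holds at all rates $\mu\le\ell\delta$. ∎

Convergence of this series is not needed. By Lemma S3, $R|_{\mathcal T}$ determines every polynomial $\sum_ip_{\mu,i}(1,t)$. Let $\operatorname{Sp}R$ be the set of $\mu$ for which this polynomial is nonzero.

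Let $\mathbb K$ be the countable field $\mathbb Q(\lambda_1,\lambda_2,\dots)$. Call $\xi$ *nonresonant* if $1/\kappa_1,\dots,1/\kappa_N$ are linearly independent over $\mathbb K$. Almost every $\xi$ is nonresonant. Let $\Sigma$ be the set of nonempty finite sums of the $\lambda_j$, and let
$$f^{(i)}(c)=c+F\sum_s\frac{a_{si}c}{1+b_{si}c}$$
be the function $f$ of the pure component $i$.

**Lemma S7.** *Let $\xi$ be nonresonant. In the part of the series with rates in $\Sigma/\kappa_i$, only the $i$-th component is nonzero. This component $V_i$ solves $\partial_tf^{(i)}(V_i)+AV_i=0$ formally. Its first term is $\alpha_i\varphi\,e^{-\lambda_1t/\kappa_i}$, with $\alpha_i>0$.*

*Proof.* Each $\mu\in\mathcal S$ has a unique representation $\sum_is_i(\mu)/\kappa_i$ with $s_i(\mu)\in\Sigma\cup\{0\}$. The maps $s_i$ are additive and nonnegative.

We claim that $p_{\mu,i}=0$ whenever $s_i(\mu)=0$, and argue by induction on $\mu$. Every monomial of $\mathcal N_i$ contains $c_i$. So the forcing in the $i$-th equation at rate $\mu$ vanishes by the induction hypothesis. Moreover, $\kappa_i\mu$ is not an eigenvalue of $A$, so $p_{\mu,i}=0$. This proves the claim and the first assertion. The second follows because a sum of rates lies in $\Sigma/\kappa_i$ only if every summand does.

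The rate $\lambda_1/\kappa_i$ is the least one with $s_i\ne0$, and it is not a sum of two rates. Its polynomial thus solves $\kappa_ip'+(A-\lambda_1)p=0$, which forces $p=\alpha_i\varphi$. Hence $v_i=\{\alpha_i\varphi+o(1)\}e^{-\lambda_1t/\kappa_i}$.

To show that $\alpha_i>0$, put $y=\langle f_i(C),\varphi\rangle$, and note that $0\le C_i\le f_i(C)\le\kappa_iC_i$. Before time $\tau$,
$$y'=-\lambda_1\langle C_i-\bar c_i,\varphi\rangle\ge\lambda_1\{\bar c_i\langle1,\varphi\rangle-y\},$$
so $y(\tau)>0$. After time $\tau$ we have $f_i(C)=\{\kappa_i+O(e^{-\delta t})\}C_i$, and therefore
$$y'=-\lambda_1\langle C_i,\varphi\rangle\ge-(\lambda_1/\kappa_i+Ke^{-\delta t})\,y .$$
It follows that $\kappa_i\langle C_i,\varphi\rangle\ge y\gtrsim e^{-\lambda_1t/\kappa_i}$. ∎

**Lemma S8.** *Let $P\notin\mathcal E$, let $\xi\in\mathcal A$ be nonresonant, and let $\tilde\xi\in\mathcal A$ have the same response on $\mathcal T$. Then $\tilde f^{(\varsigma(i))}=f^{(i)}$ for all $i$, for some permutation $\varsigma$.*

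*Proof. Linear parts.* By Lemma S7, $\operatorname{Sp}R$ contains the $N$ numbers $\lambda_1/\kappa_i$, which are independent over $\mathbb K$. It also lies in the $\mathbb K$-span of the $1/\tilde\kappa_i$. So $\tilde\xi$ is nonresonant too.

Each of the bases $(1/\kappa_i)$ and $(1/\tilde\kappa_i)$ is then a nonnegative combination of the other. A nonnegative matrix with a nonnegative inverse is a permutation matrix times a positive diagonal matrix. So the lines $\mathbb K/\kappa_i$ and $\mathbb K/\tilde\kappa_{\varsigma(i)}$ coincide for some $\varsigma$. Comparing the least element of $\operatorname{Sp}R$ on each line gives $\tilde\kappa_{\varsigma(i)}=\kappa_i$.

*Nonlinear parts.* Fix $i$, and write $\kappa=\kappa_i$ and
$$Z=V_i-\tilde V_{\varsigma(i)}=\sum_{s\in\Sigma}e^{-st/\kappa}z_s(t).$$
Since the responses agree, every coefficient of every $z_s$ vanishes at $x=1$. Its $x$-derivative vanishes there too, because it belongs to $D(A)$.

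Suppose that $f^{(i)}-\tilde f^{(\varsigma(i))}=\vartheta c^m+O(c^{m+1})$ with $\vartheta\ne0$. Then $m\ge2$ because the linear parts agree, and $m\le2k$ by (S5). With $\mathcal N^{(i)}(c)=f^{(i)}(c)-\kappa c$, we have formally
$$\kappa Z_t+AZ=-\partial_t\{\mathcal N^{(i)}(V_i)-\mathcal N^{(i)}(\tilde V_{\varsigma(i)})\}-\partial_t\{(f^{(i)}-\tilde f^{(\varsigma(i))})(\tilde V_{\varsigma(i)})\}.$$
Let $s$ be the smaller of $m\lambda_1$ and the first index with $z_s\ne0$, the latter being $\infty$ if $Z=0$. The first term on the right has only rates above $s/\kappa$. Hence
$$\kappa z_s'+(A-s)z_s=\mathbf 1\{s=m\lambda_1\}\,\frac s\kappa\,\vartheta\,\tilde\alpha_{\varsigma(i)}^m\,\varphi^m .$$

If $s<m\lambda_1$, or if $z_s$ has positive degree in $t$, then the leading coefficient of $z_s$ is a nonzero solution of $(A-s)z=0$ with $z(1)=z'(1)=0$. This is impossible. So $s=m\lambda_1$, and $z_s$ does not depend on $t$.

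Now pair the equation with $\psi_{m\lambda_1}$. In Green's formula, the boundary term at $0$ vanishes because both functions satisfy the inlet condition. The term at $1$ vanishes because $z_s$ has zero Cauchy data there. We obtain $\vartheta\,\tilde\alpha_{\varsigma(i)}^m\,I_m(P)=0$, which is a contradiction. ∎

**Proof of Theorem 3.1.** Let $O(\xi^*)\subset\operatorname{int}\Xi$, which holds for almost every $\xi^*$ by B.1. We have $\nabla^2L(\xi^*)=2J(\xi^*)$. So, by compactness and symmetry, (3) holds exactly when $J(\xi^*)$ is nonsingular and $L$ vanishes in $\Xi$ only on $O(\xi^*)$.

*One component.* Let the $b^*_s$ be distinct, and enclose $\Xi$ in a box. By Proposition S5, $L(\xi)=0$ implies $q_\xi=q_{\xi^*}$. Uniqueness of partial fractions then gives $\xi\in\mathcal G\xi^*$. The Jacobian determinant of $m$ at $\xi^*$ is $\pm\prod_sa_s^*$ times a confluent Vandermonde determinant, so it is nonzero. Proposition S5 then shows that $J(\xi^*)$ is nonsingular.

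*Several components: the zeros of $L$.* Let $\xi^*$ be nonresonant, with $b^*_{1i},\dots,b^*_{ki}$ distinct for each $i$. Let $\tilde\xi\in\mathcal A$ have the same response. By Lemma S8 and partial fractions, $\tilde\xi=\Gamma\xi^*$. Here $\Gamma$ moves the pair $(a_{si},b_{si})$ to position $(\pi_i(s),\varsigma(i))$, for some permutations $\pi_1,\dots,\pi_N,\varsigma$. It remains to match the sites across components.

Integrating the equation for $S$ over $x$ and $t$, and using $S\to\bar c$, gives the mass balance
$$\sum_if_i(\bar c)=\int_0^\infty\Big\{\sum_i\bar c_i-R^S(\xi,t)\Big\}dt .$$
By Lemma S3, it follows that $\mathcal M(\Gamma\xi^*)=\mathcal M(\xi^*)$, where
$$\mathcal M(\xi)=\sum_s\frac{\sum_ia_{si}\bar c_i}{1+\sum_jb_{sj}\bar c_j}.$$

Suppose that $\mathcal M\circ\Gamma=\mathcal M$ identically. Comparing the coefficients of $a_{si}$ gives
$$\frac{\bar c_i}{1+\sum_jb_{sj}\bar c_j}=\frac{\bar c_{\varsigma(i)}}{1+\sum_jb_{\pi_j^{-1}\pi_i(s),\,j}\,\bar c_{\varsigma(j)}}\qquad\text{for all }b .$$
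Letting $b\to0$ shows that $\bar c_{\varsigma(i)}=\bar c_i$. The denominators then show that $\pi_j=\pi_i$ for all $i,j$. Thus $\Gamma\in\mathcal G$.

For each of the finitely many $\Gamma\notin\mathcal G$, the function $\mathcal M\circ\Gamma-\mathcal M$ is therefore a nonzero rational function, and its zero set is null. We conclude that, for almost every $\xi^*\in\mathcal A$, the only admissible parameters with the same response are those in $\mathcal G\xi^*$.

*Several components: the matrix $J$.* The function $\det J$ is analytic on $\mathcal A$. Suppose that it vanishes on a whole connected component. On an open subset where $J$ has maximal rank, choose a smooth nonvanishing vector field in $\ker J$. Then $R|_{\mathcal T}$ is constant along its integral curves. Every point of this open subset then shares its response with infinitely many others, contrary to the previous paragraph. So $\det J\ne0$ almost everywhere.

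*Openness.* The conditions $O(\xi^*)\subset\operatorname{int}\Xi$ and $\det J(\xi^*)\ne0$ are open. Let $\xi_j\to\xi^*\in\Xi_0$, and let $\tilde\xi_j\in\Xi$ have the same response as $\xi_j$. Along a subsequence, $\tilde\xi_j\to G\xi^*$ for some $G\in\mathcal G$. Since $J(\xi^*)$ is nonsingular, $\xi\mapsto R|_{\mathcal T}$ is injective near $\xi^*$. So $\tilde\xi_j=G\xi_j$ eventually along this subsequence. This proves that $\Xi_0$ is open. ∎

### S4. Proof of Theorem 3.2

*Noise.* For a compact set $\Theta'$ in the parameter domain of an admissible family, put
$$Z_n=\max_{|j|\le2}\ \sup_{\theta\in\Theta'}\Big|n^{-1/2}\sum_l\epsilon_l\,\partial_\theta^jR(\theta,t_l)\Big|.\tag{S8}$$
Cover $\Theta'$ by finitely many balls. On each ball, the supremum norm is bounded by the $W^{1,u}$ norm when $u>\dim\theta$. All the derivatives involved are centered normal variables with bounded variances. Hence $\sup_n\mathbb EZ_n^u<\infty$ for every $u$. By the Borel–Cantelli lemma, $Z_n=O_*(1)$. Likewise, $n^{-1}\sum_l\epsilon_l^2\to\sigma_*^2$ almost surely.

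*Discretization.* Let $v\in E(I)$, and choose $s\in I$ with $|I|\,\|Av(s)\|^2\le\int_I\|Av\|^2$. Differentiating $\mathfrak a(v(t)-v(s))$ and using (S1) gives
$$\{\operatorname{osc}_Iv(1,\cdot)\}^2\lesssim\int_I(\|v_t\|^2+\|Av\|^2)\,dt.$$
Apply this on the $n$ design cells, splitting one cell at $\tau$ if necessary. By Lemma S2 and the Cauchy–Schwarz inequality, the oscillations of $\partial^j_\xi R(\xi,\cdot)$ over the cells sum to $O(\sqrt n)$. So Riemann sums of products of these functions have error $O(n^{-1/2})$, uniformly on compact sets.

Together, these estimates show that on a compact neighborhood of $\Xi$,
$$n^{-1}Q_n=n^{-1}\sum_l\epsilon_l^2+L+\Delta_n,\qquad\zeta_n:=\|\Delta_n\|_{C^2}=O_*(n^{-1/2}).\tag{S9}$$

*Part (i).* Let $\ell=L\circ g$, and let $g(\eta_0,\nu_0)\in O(\xi^*)$. By (3) and B.3, $\nu_0$ is the only zero of $\ell(\eta_0,\cdot)$, and $\nabla_\nu^2\ell$ is positive definite there. By compactness, we can choose balls $B\ni\nu_0$ and $U_0\ni\eta_0$, with $g(U_0\times B)\subset\Xi$, such that for $\eta\in U_0$
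$$\nabla^2_\nu\ell\ge c_0\,\mathrm{Id}\ \text{ on }B,\qquad\ell(\eta,\nu)\ge\ell(\eta,\nu_0)+c_0\ \text{ for feasible }\nu\notin B.$$
When $\zeta_n$ is small, both $h(\eta)$ and $\hat\nu(\eta)$ are therefore unique and interior to $B$. Their first-order conditions give $|\hat\nu-h|\lesssim\zeta_n$. The implicit function theorem shows that $h$ is smooth. Take $U$ to be the union of the balls $U_0$.

Under A.3, smoothness of $\ell$ at $(\eta_0,\nu_0)$ forces $\kappa_{1R}\ge2$. For every $\eta$, (S9) and the definition of $\hat\nu$ give
$$\min(a_{1R}|\hat\nu-h|^{\kappa_{1R}},c_{1R})\le\ell(\eta,\hat\nu)-\ell(\eta,h)\lesssim\zeta_n|\hat\nu-h|.$$
Since $|\hat\nu-h|$ is bounded, it is $O(\zeta_n^{1/(\kappa_{1R}-1)})$ once $\zeta_n$ is small.

*Part (iii).* If $G\xi^*=\xi^*$, then differentiating $R\circ G=R$ gives $J(G-\mathrm{Id})=0$, so $G=\mathrm{Id}$. Thus, for a small ball $B$ around $\xi^*$, the balls $GB$ with $G\xi^*\in\Xi$ are disjoint and lie in $\Xi$.

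By (3) and (S9), the following hold almost surely for large $n$. The function $Q_n/n$ is uniformly convex on $B$. Its minimizer there is $\hat\xi$, and $|\hat\xi-\xi^*|\lesssim\zeta_n$. Outside the balls $GB$, we have $Q_n-Q_n(\hat\xi)\gtrsim n$.

Asymptotic normality of $\hat\xi$ now follows by expanding $\nabla Q_n(\hat\xi)=0$. Indeed, $\nabla Q_n(\xi^*)=-2\sum_l\epsilon_l\nabla R(\xi^*,t_l)$, and $n^{-1}\nabla^2Q_n\to2J$ on shrinking neighborhoods of $\xi^*$.

Integrating out $\sigma^2$ shows that $\Pi(\cdot\mid r)$ has density proportional to $e^{-\Psi(Q_n)}$, where
$$\Psi(y)=(n/2+\alpha)\log(y+2\beta)+\gamma y.\tag{S10}$$
Since $Q_n\asymp n$ on $\Xi$, we have $\Psi'\asymp1$ on the range of $Q_n$. So the posterior mass outside the balls is exponentially small. The balls have equal mass by symmetry. On $B$, put $\xi=\hat\xi+z/\sqrt n$. Then, for each $z$,
$$c_0|z|^2\le\Psi(Q_n(\xi))-\Psi(Q_n(\hat\xi))\longrightarrow\Big(\frac1{2\sigma_*^2}+\gamma\Big)z^TJz .$$
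Dominated convergence gives (4). Conditionally on $\sigma^2$, the same proof applies with $\Psi(y)=\{1/(2\sigma^2)+\gamma\}y$. The contraction statements follow from (4) and $|\hat\xi-\xi^*|=O_*(n^{-1/2})$.

*Part (ii).* Near each point $(\eta_0,\nu_0)$ as above, $h$ is Lipschitz and $h(\eta_0)=\nu_0$. So $|\nu-h(\eta)|\lesssim\operatorname{dist}(\xi,O(\xi^*))$ there, and (ii) follows from (iii). ∎

### S5. Proof of Theorem 3.3

Write $\mathfrak m=|m(\xi)-m(\xi^*)|$. Proposition S5 gives $d_q\asymp\mathfrak m$. We also have the moment comparison
$$d_\mu\lesssim\mathfrak m^{1/(2k-1)}.\tag{S11}$$
To prove it, mollify the test function at scale $\varepsilon\le1$, which costs $O(\varepsilon)$. Interpolate the result at the atoms of $\mu_\xi-\mu_{\xi^*}$, of which there are at most $2k$. By Newton's formula, the interpolating polynomial has degree at most $2k-1$ and coefficients $O(\varepsilon^{2-2k})$. Hence $d_\mu\lesssim\varepsilon+\varepsilon^{2-2k}\mathfrak m$, and optimizing over $\varepsilon$ gives (S11).

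Take $Z_n$ from (S8) with $\Theta'=\Theta_1$. Its law does not depend on $\xi^*$. By (S6),
$$\Big|\sum_l\epsilon_l\{R(\xi,t_l)-R(\xi^*,t_l)\}\Big|\lesssim\sqrt n\,Z_n\,\mathfrak m .$$
Proposition S5 then gives, uniformly in $\xi$ and $\xi^*$,
$$c_0n\mathfrak m^2-KZ_n^2\le Q_n(\xi)-Q_n(\xi^*)\le Kn\mathfrak m^2+KZ_n^2.\tag{S12}$$

*Part (i).* At $\xi=\hat\xi$, (S12) gives $\mathfrak m\lesssim Z_n/\sqrt n$. Take expectations, using (S11) for $d_\mu$.

*Part (ii).* Let every site at the center of the box have coordinates $(a_0,b_0)$. Start from weights $a_s=a_0$ and distinct nodes $y_s$. The moment map is a local diffeomorphism there. So there is an arbitrarily close configuration $(\tilde a_s,\tilde y_s)$ with the same moments of orders $0,\dots,2k-2$ and a different moment of order $2k-1$.

Put $\varepsilon=n^{-1/(4k-2)}$, $\xi=(a_s,b_0+\varepsilon y_s)_s$ and $\tilde\xi=(\tilde a_s,b_0+\varepsilon\tilde y_s)_s$. Both lie in $\Xi'$ for large $n$. They satisfy
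$$|m(\xi)-m(\tilde\xi)|\asymp\varepsilon^{2k-1}=n^{-1/2}.$$
Hence $d_q\asymp n^{-1/2}$. Test functions of the form $\varepsilon\phi((b-b_0)/\varepsilon)$ show that $d_\mu\gtrsim\varepsilon$. The Kullback–Leibler divergence between the two laws of the data is $n\|R(\xi)-R(\tilde\xi)\|_n^2/(2\sigma_*^2)$, which is bounded by Proposition S5. Le Cam's two-point bound gives the claim.

*Part (iii).* Work on the event where $Z_n\le z_0$ and $\sigma_*^2/2\le n^{-1}\sum_l\epsilon_l^2\le2\sigma_*^2$. Its probability is arbitrarily close to one when $z_0$ and $n$ are large. On this event, $\Psi'\asymp1$ on the range of $Q_n$ for large $n$, with constants independent of $z_0$.

Let $\mathcal V(\delta)$ be the volume of $\{\xi\in\Xi:\mathfrak m\le\delta\}$. By (S10) and (S12), for integers $M\ge1$,
$$\Pi(\mathfrak m>M/\sqrt n\mid r)\le K(z_0)\sum_{j\ge M}e^{-c_0j^2}\,\frac{\mathcal V((j+1)/\sqrt n)}{\mathcal V(1/\sqrt n)},\tag{S13}$$
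where $c_0$ does not depend on $z_0$. Since $m$ is Lipschitz, $\mathcal V(1/\sqrt n)\gtrsim n^{-k}$. Taking $M$ to be a large multiple of $\sqrt{\log n}$ proves the first claim.

For $k=2$, put $w=a_2/(a_1+a_2)$ and use the smooth coordinates
$$m_0=a_1+a_2,\quad\bar b=(1-w)b_1+wb_2,\quad\rho=\sqrt{w(1-w)}\,(b_2-b_1),\quad z=\frac{1-2w}{\sqrt{w(1-w)}}.$$
By relabeling, we may restrict to $\rho,\rho^*\ge0$. The second and third central moments of $\mu_\xi/m_0$ are $\rho^2$ and $z\rho^3$. Since $|\rho^3-\rho^{*3}|\lesssim|\rho^2-\rho^{*2}|$, we obtain
$$\mathfrak m\asymp|m_0-m_0^*|+|\bar b-\bar b^*|+|\rho^2-\rho^{*2}|+\rho^{*3}|z-z^*|.$$
It follows that, for all $\delta>0$,
$$\mathcal V(\delta)\lesssim\upsilon(\delta):=\frac{\delta^3}{\rho^*+\sqrt\delta}\,\min\Big(1,\frac{\delta}{\rho^{*3}}\Big),$$
where the minimum is $1$ if $\rho^*=0$. The reverse inequality holds for small $\delta$, uniformly over $\xi^*\in\Xi'$, because a coordinate cube of fixed size around $\xi^*$ lies in $\Xi$.

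Since $\upsilon(j\delta)\le j^4\upsilon(\delta)$, the ratio in (S13) is $O(j^4)$. The right side of (S13) therefore tends to zero as $M\to\infty$, uniformly in $\xi^*\in\Xi'$ and large $n$. With $d_q\asymp\mathfrak m$ and (S11), this proves the second claim. ∎

## References

Angenent, S. B. (1990). Nonlinear analytic semiflows. *Proc. Roy. Soc. Edinburgh Sect. A* **115**, 91–107.

Bourgeois, L. (2013). A remark on Lipschitz stability for inverse problems. *C. R. Math.* **351**, 187–190.

DuChateau, P. (1995). Monotonicity and invertibility of coefficient-to-data mappings for parabolic inverse problems. *SIAM J. Math. Anal.* **26**, 1473–1487.

Evseev, A. B. and Lukshin, A. V. (2002). Unique solvability of the inverse problem with a time-dependent boundary condition for a sorption model. *Comput. Math. Model.* **13**, 413–422.

Foias, C. and Saut, J.-C. (1987). Linearization and normal form of the Navier–Stokes equations with potential forces. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **4**, 1–47.

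Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46**, 2844–2870.

Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.* **40**, 633–643.

Knabner, P. and Igler, B. A. (2000). Structural identification of nonlinear coefficient functions in transport processes through porous media. In *Lectures on Applied Mathematics*, 157–175. Springer.

Knabner, P., Igler, B. A., Totsche, K. U. and DuChateau, P. (2005). Unbiased identification of nonlinear sorption characteristics by soil column breakthrough experiments. *Comput. Geosci.* **9**, 203–217.

Lions, J.-L. and Magenes, E. (1972). *Non-Homogeneous Boundary Value Problems and Applications I.* Springer.

Magra, A., van der Meulen, F. and van der Vaart, A. (2026). Semi-parametric Bernstein–von Mises theorem in a parabolic PDE problem. arXiv:2602.00889.

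Nickl, R. (2023). *Bayesian Non-linear Statistical Inverse Problems.* EMS Press.

Protter, M. H. and Weinberger, H. F. (1967). *Maximum Principles in Differential Equations.* Prentice-Hall.

Su, J., Yao, Z., Li, C. and Zhang, Y. (2022). A statistical approach to estimating adsorption-isotherm parameters in gradient-elution preparative liquid chromatography. arXiv:2201.00958.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**, 1981–2007.

Zhang, Y., Lin, G., Forssén, P., Gulliksson, M., Fornstedt, T. and Cheng, X. (2016). A regularization method for the reconstruction of adsorption isotherms in liquid chromatography. *Inverse Problems* **32**, 105005.
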